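# Unsupervised Aggregation of Arbitrarily Correlated Learning Algorithms

Claude

*Autonomous unpublished manuscript*

**Abstract.** Publicly released prediction models are often trained on overlapping data, so their errors are correlated. The U-aggregation method of Duan (2025) combines pre-trained models without labels, but its main theorem requires independent errors and a signal above the threshold $\lambda^2\sqrt\alpha>1$. We remove the independence assumption and replace the threshold by a sharp one. The error covariance across models may be any unknown positive definite matrix, and the noise levels of the subjects are unknown as well. Variation in these noise levels is what separates the true risk from an error shared by many models. We construct a data-driven estimator, find its exact limiting accuracy, and prove that no estimator has a better worst-case accuracy or threshold. We also obtain asymptotically normal estimates of the performance of individual models. When some models are known to be independent, we prove a state evolution for approximate message passing that contains Duan's recursion as a special case. If the subjects are sufficiently heterogeneous, recovery is possible below Duan's threshold even under arbitrary dependence.

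## 1 Introduction

Repositories of pre-trained models offer many competing predictions of one quantity, often for a population in which no outcomes have been recorded. Unsupervised aggregation combines these predictions by reading agreement between models as evidence of accuracy (Parisi et al., 2014). Duan (2025) developed this idea for continuous scores whose noise varies across both models and subjects. Her U-aggregation method stabilizes the variances and then runs approximate message passing (AMP) from the leading singular vector. Its main theorem (Theorem 3.3 there), which builds on Montanari and Venkataramanan (2021), gives the limiting accuracy of each iterate.

That theorem assumes that different models make independent errors. Polygenic scores derived from the same association study are unlikely to do so. The difficulty is basic, because a shared error adds a rank-one component to the data, just as the true risk does. Jaffe et al. (2016) allow dependence between binary classifiers, but through a latent group structure.

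The strongest results on rank-one estimation in structured noise also need information about the dependence. For independent heteroskedastic noise, Behne and Reeves (2022) found the fundamental limits and Hong et al. (2023) found the optimal weights for PCA. Unknown variance profiles are studied by Bao et al. (2026) and Landa et al. (2026). Closest to this paper, Zhang and Mondelli (2024) obtained the sharp threshold for noise with row and column correlations. They assume that both covariance matrices are known, and their spectral theorem uses a further condition that they verify numerically. An unknown covariance can be handled when there is a separate sample of pure noise (Nadakuditi and Silverstein, 2010; Gavish et al., 2023), or when there are two sets of variables with independent errors (Bao et al., 2019; Bykhovskaya and Gorin, 2023). A model repository need not provide either.

We show that the subjects' noise levels can take the place of this information. A shared error grows with a subject's noise level, while the true risk need not. In fixed dimension this principle is known as identification through heteroskedasticity (Sentana and Fiorentini, 2001; Rigobon, 2003). We determine exactly what it yields when the numbers of models and subjects are comparable. Our procedure first estimates the noise levels by equalizing leverage scores. It then computes one eigenvector of a matrix that contrasts these levels with the row space of the data. Theorem 2 gives its limiting accuracy and extends Duan's theorem, and Theorem 3 gives the matching impossibility result. To our knowledge, neither the threshold nor the optimal accuracy was known when the covariance and the noise levels are both unknown. All proofs are in the Supplement.

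## 2 Method

### 2.1 Notation and problem set-up

We write $\|\cdot\|$ for the Euclidean or operator norm, $\operatorname{tr}$ for the trace divided by the dimension, and $\cos(y,z)=\langle y,z\rangle/(\|y\|\|z\|)$. A scalar added to a matrix stands for a multiple of the identity.

The predictions of $d$ models for $n$ subjects form the matrix
$$Y=uv^\top+\Sigma^{1/2}WF\in\mathbb R^{d\times n},\qquad F=\operatorname{diag}(f_1,\dots,f_n)^{1/2},\tag{1}$$
where $W$ has independent $N(0,1/n)$ entries. The risks $v$, loadings $u$, noise levels $f_j>0$ and covariance $\Sigma\succ0$ are deterministic and unknown. Duan's model is the case of diagonal $\Sigma$, with her scale factors absorbed into $u$ and $\Sigma$. By moving a constant into $\Sigma$, we take $\prod_jf_j=1$.

The analyst may know a set $I_0$ of models whose errors are independent of those of every other model. The remaining models form the set $I_1$. Thus $\Sigma=\operatorname{diag}(\Sigma_0,\Sigma_1)$, where $\Sigma_0$ is diagonal and $\Sigma_1$ is arbitrary. Either set may be empty, and terms that refer to an empty set are omitted. Duan's setting is $I_1=\emptyset$. **The choice $I_0=\emptyset$ assumes nothing about $\Sigma$.**

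Let $d_k=|I_k|$, and let a subscript $k\in\{0,1\}$ select the rows in $I_k$. The whitened signal and data are
$$x=\frac{F^{-1}v}{\|F^{-1}v\|},\qquad a=\|F^{-1}v\|\,\Sigma^{-1/2}u,\qquad X=\Sigma^{-1/2}YF^{-1}=ax^\top+W.$$
Let $P_0=X_0^\top X_0$, and let $P_1$ be the projection onto the row space of $X_1$. This is also the row space of $Y_1F^{-1}$, whatever $\Sigma_1$ is. Following Duan, we measure the performance of model $i$ by its normalized loading,
$$\bar u_i=\frac{\|F^{-1}v\|\,u_i}{(\|F^{-1}v\|^2u_i^2+\Sigma_{ii})^{1/2}}.$$

Finally, fix an exponent $p$ and put $\xi_j=f_j^{-p}/(n^{-1}\sum_lf_l^{-p})$ and $\Xi=\operatorname{diag}(\xi_j)$. We regard $\xi_j/n$ as the typical size of $x_j^2$. The choice $p=1$ says that the size of the risk is unrelated to the noise level. The choice $p=0$ will impose no relation between them.

### 2.2 Variance stabilization using leverage scores

Treat each model in $I_0$ as a block $B$ of one row, and treat $I_1$ as a single block.

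**Algorithm 1 (variance stabilization).**

1. Minimize the convex function $\Phi(z)=\sum_B\log\det\big(Y_B\operatorname{diag}(e^{-z_j})Y_B^\top\big)$ subject to $\sum_jz_j=0$. Set $\hat f_j=e^{z_j}$.
2. Let $\tilde Y$ be $Y\hat F^{-1}$ with each row scaled to unit length.
3. Set $\hat P_0=\tilde Y_0^\top\tilde Y_0$, and let $\hat P_1$ be the projection onto the row space of $\tilde Y_1$.

At the minimum, $\hat P_0+\hat P_1$ has constant diagonal. If $I_0$ is empty, this is the equation of Tyler (1987), whose weights were studied for identically distributed samples by Romanov et al. (2023). If $I_1$ is empty, it is a matrix scaling of the kind used in biwhitening (Landa et al., 2022).

### 2.3 Signal recovery using a spectral step and message passing

Let $\alpha_k$ and $\beta_k$ be the limits of $d_k/n$ and $\|a_k\|^2$. For a candidate value $b=(b_0,b_1)\ge0$ of $\beta$, define
$$H(b)=\Xi^{-1}+\sum_{k=0,1}b_k\Big(I-\frac{P_k}{r_k}\Big),\qquad r_0=\alpha_0+b_0,\quad r_1=\frac{\alpha_1+b_1}{1+b_1}.\tag{2}$$
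We will estimate $x$ by the eigenvector for the smallest eigenvalue, which we call the bottom eigenvector.

The matrix combines three sources of information, labeled $f$, $0$ and $1$. Let $\xi_f=\xi$ have the limiting empirical law of the $\xi_j$, and put $V=\operatorname{Var}\xi$. Let $\xi_1$ equal $r_1/\alpha_1$ with probability $\alpha_1$ and $1/(1+b_1)$ otherwise. Both variables have mean one. For $\gamma\ge0$, define $\tau_k=\tau_k(\gamma)$ by
$$\mathbb E\frac{\xi_k}{1+\tau_k\xi_k}=\frac1{1+\gamma},\ \ \tau_k\ge0\quad(k=f,1),\qquad \tau_0=\gamma-\frac{b_0^2\gamma}{\alpha_0+r_0\gamma}.\tag{3}$$
Then set
$$\gamma_k=\gamma-\tau_k,\qquad \psi_b(\gamma)=\gamma-\gamma_f-\gamma_0-\gamma_1,\qquad \Delta(b)=-\min_{\gamma\ge0}\psi_b(\gamma).$$
Let $\gamma^*$ be the largest zero of $\psi_\beta$, and put
$$q=\frac{\gamma^*}{1+\gamma^*},\qquad q_v=\frac{\tau_f(\gamma^*)}{1+\gamma^*}.\tag{4}$$

In the algorithms, every quantity is computed from $d_k/n$, $\hat f$ and $\hat P_k$, with the empirical law of the estimated $\xi_j$ in place of the law of $\xi$. If a step is undefined, its output is arbitrary.

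**Algorithm 2 (spectral aggregation).**

1. Let $J=\lceil\log n\rceil$. Over $b_k\in\{0,1/J,\dots,J\}$, maximize $\{\Delta(b)-\lambda_{\min}(\hat H(b))\}/(1+\|b\|)^2$. At the maximizer $\tilde b$, let $\tilde x$ be the bottom unit eigenvector, and let $\tilde\gamma$ be the largest solution of $\psi_{\tilde b}(\gamma)=-\lambda_{\min}(\hat H(\tilde b))$.
2. Put $h=(\hat\Xi^{-1}+\tau_f(\tilde\gamma))\tilde x$ and $h'=(\hat\Xi-I)h$. Compute
$$\hat r_k=\alpha_k+\frac{\langle h',(\hat P_k-\alpha_k)h'\rangle}{V\langle h',h\rangle},\qquad \hat\beta_0=\hat r_0-\alpha_0,\qquad\hat\beta_1=\frac{\hat r_1-\alpha_1}{1-\hat r_1}.$$
From here on, use $\hat\beta$ for $\beta$.
3. Let $\hat x$ be the bottom unit eigenvector of $\hat H(\hat\beta)$. Output
$$\hat v=\hat F\hat x,\qquad \hat u_i=\sqrt q\Big(1+\frac{\alpha_1}{r_1\tau_1(\gamma^*)}\Big)(\tilde Y\hat x)_i\quad(i\in I_1).$$

When $p=0$ and $I_1=\emptyset$, skip Steps 1 and 2 and let $\hat\beta_0$ be the larger root of $(1+b)(1+\alpha_0/b)=\|\hat P_0\|$. Step 1 searches for a candidate that produces an isolated eigenvalue, an idea also used by Du et al. (2026) for two-view models. Step 2 turns any such candidate into a consistent estimate.

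Sparse loadings in $I_0$ can be exploited by thresholding, as in U-aggregation. Let $H_-$ be $H(\beta)$ without its $k=0$ term.

**Algorithm 3 (message passing).** Choose functions $g_t$, applied entrywise, and constants $s_t>0$. Put $R_t=(\hat H_-+s_t)^{-1}$. Start from $\tilde v^0=\sqrt n\,\hat x$ and $w^0=\frac{\alpha_0+\beta_0q}{\alpha_0+\beta_0}\tilde Y_0\tilde v^0$, and iterate
$$\tilde u^t=g_t(w^t),\qquad \tilde v^{t+1}=R_t(\tilde Y_0^\top\tilde u^t-\mathsf c_t\tilde v^t),\qquad w^{t+1}=\tilde Y_0\tilde v^{t+1}-(\operatorname{tr}R_t)\tilde u^t,$$
where $\mathsf c_t=n^{-1}\sum_ig_t'(w_i^t)$.

## 3 Theoretical Properties

### 3.1 Consistency of variance stabilization

We let $n\to\infty$ and assume the following.

**(B1)** For each nonempty group, $d_k/n\to\alpha_k$ and $\|a_k\|^2\to\beta_k\in(0,\infty)$, with $\alpha_0\in(0,\infty)$ and $\alpha_1\in(0,1)$.

**(B2)** $\|x\|_\infty\to0$ and $\|a_0\|_\infty\to0$.

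Neither condition restricts the eigenvalues, eigenvectors or sparsity of $\Sigma_1$. Corollary 4 explains the restriction $\alpha_1<1$.

**Theorem 1.** *Under (B1) and (B2), almost surely the minimizer in Algorithm 1 exists and is unique for large $n$, and*
$$\max_j|\hat f_j/f_j-1|\to0,\qquad\|\hat P_k-P_k\|\to0,\qquad\|\tilde Y_0-X_0\|\to0.$$

### 3.2 Asymptotic limits of the aggregated estimators

**(B3)** The $f_j$ are bounded away from $0$ and $\infty$. For every continuous $\varphi$,
$$\frac1n\sum_j\varphi(\xi_j)\to\mathbb E\varphi(\xi),\qquad\sum_jx_j^2\varphi(\xi_j)\to\mathbb E[\xi\varphi(\xi)].$$

For $p=0$ the two limits hold for every $v$. For $p=1$ they hold almost surely if $(v_j)$ and $(f_j)$ are independent i.i.d. sequences and $0<\mathbb Ev_j^2<\infty$. The next assumption is needed only for Algorithm 3.

**(B4)** With $\lambda=(\beta_0/\alpha_0)^{1/2}$, the empirical law of the entries of $\sqrt n\,a_0/\lambda$ converges weakly to the law of a variable $U$ with $\mathbb EU^2=1$. Each $g_t$ is Lipschitz, not identically zero, and continuously differentiable outside a finite set.

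The threshold is governed by
$$\Lambda=(1+V)\left\{\frac{\beta_0^2}{\alpha_0}+\frac{(1-\alpha_1)\beta_1^2}{\alpha_1+2\alpha_1\beta_1+\beta_1^2}\right\}.\tag{5}$$
The constants $q$ and $q_v$ are positive if $\Lambda>1$ and zero otherwise (Lemma S1).

For $s>0$, let $\gamma$ solve $\gamma-\gamma_f(\gamma)-\gamma_1(\gamma)=s$ at $b=\beta$. Put $m_-(s)=1/(1+\gamma)$ and $\phi(s)=(1-m_-(s))/s$. With $G\sim N(0,1)$ independent of $U$, start from $\mu_0=\lambda\sqrt q$, $\sigma_0=1$, and define
$$\begin{aligned}\bar\mu_t&=\lambda\alpha_0\mathbb E[Ug_t(\mu_tU+\sigma_tG)],&\bar\sigma_t^2&=\alpha_0\mathbb E[g_t(\mu_tU+\sigma_tG)^2],\\ \mu_{t+1}&=\lambda\phi(s_t)\bar\mu_t,&\sigma_{t+1}^2&=-\phi'(s_t)\bar\mu_t^2-m_-'(s_t)\bar\sigma_t^2.\end{aligned}\tag{6}$$

**Theorem 2.** *Assume (B1)–(B3) and $\Lambda>1$. Assume also that $V>0$, or that $p=0$ and $I_1=\emptyset$. Choose the sign of $\hat x$ so that $\langle\hat x,x\rangle\ge0$.*

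*(a) Almost surely, $\hat\beta\to\beta$ and $\cos^2(\hat x,x)\to q$. If $p=1$, then also $\cos^2(\hat v,v)\to q_v$.*

*(b) Almost surely, $\max_{i\in I_1}|\hat u_i-\bar u_i|\to0$. For any deterministic sequence $i=i_n\in I_1$ with $\sqrt n\,\bar u_i$ bounded,*
$$\sqrt n(\hat u_i-\bar u_i)\Rightarrow N\big(0,\,1+1/\tau_1(\gamma^*)\big).$$

*(c) If $I_0\ne\emptyset$ and (B4) holds, then almost surely, for every $t\ge0$,*
$$\cos(\tilde v^t,x)\to\frac{\mu_t}{\lambda\sigma_t},\qquad\cos(\tilde u^t,a_0)\to\frac{\bar\mu_t}{\sqrt{\alpha_0}\,\lambda\bar\sigma_t}.$$

We make three remarks. First, take $I_1=\emptyset$ and $p=0$. This is Duan's setting, with $\beta_0=\alpha\lambda^2$, and $\Lambda>1$ reads $\lambda^2\sqrt\alpha>1$. Here $\phi=m_-=1/(1+s)$ and $\mu_0^2/\sigma_0^2=(\alpha\lambda^4-1)/(\alpha\lambda^2+1)$. So (6) and part (c) give her recursion and limits, up to indexing and a rescaling of the iterates that can be absorbed into $g_t$. Our Onsager coefficients are normalized for noise variance $1/n$.

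Second, with independent models and $p=1$, the condition weakens to $\lambda^2\sqrt\alpha>(1+V)^{-1/2}$. This is the threshold of Zhang and Mondelli (2024), reached here without knowing the variances or the signal strength.

Third, part (b) gives an asymptotically valid test of the hypothesis $u_i=0$, that model $i$ is uninformative. The test uses no labels, and its null distribution depends on $\Sigma_1$ only through the estimable number $\beta_1$.

### 3.3 Optimality of the threshold and the accuracy

**Theorem 3.** *Fix dimensions, noise levels, an exponent $p$ and constants $\beta_k$ as in (B1) and (B3), with any value of $\Lambda$. Let $\check v$ be any sequence of nonzero, possibly randomized estimators, which may use $f$ and $\beta$. Then there is a sequence $(u,v,\Sigma)$ satisfying (B1)–(B3) for which, almost surely,*
$$\limsup\cos^2(F^{-1}\check v,x)\le q,\qquad\text{and, if }p=1,\qquad\limsup\cos^2(\check v,v)\le q_v.$$

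Algorithm 2 therefore attains the exact minimax accuracy, and nothing is lost by not knowing $f$ or $\beta$. With no information on the dependence, the answer takes a simple form.

**Corollary 4.** *Let $\Sigma$ be unrestricted, $d/n\to\alpha\in(0,\infty)$ and $\|a\|^2\to\beta>0$. An estimator with $\liminf\cos^2(\check v,v)>0$ almost surely, for every sequence satisfying (B2) and (B3), exists if and only if*
$$(1-\alpha)\,\beta^2\,V>\alpha(1+\beta)^2.\tag{7}$$
*When (7) holds, Algorithm 2 is such an estimator and is minimax. When it fails, recovery is impossible even if all loadings are known to be positive.*

Write $\beta=\alpha\lambda^2$ and suppose $\alpha<1$. Condition (7) is weaker than $\lambda^2\sqrt\alpha>1$ exactly when $V>(1+\sqrt\alpha)/(1-\sqrt\alpha)$. For example, take $\alpha=0.03$, about the ratio in Duan's data analysis. Suppose that a tenth of the subjects have noise variance 21 times smaller than the rest, so that $V=4$ for $p=1$.

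| Result | Errors across models | $\lambda^2\sqrt\alpha$ must exceed |
|---|---|---|
| Duan (2025) | independent | $1$ |
| Theorem 2, $I_0=\emptyset$ | any unknown covariance | $0.557$ |
| Theorem 2, $I_1=\emptyset$ | independent | $0.447$ |

## 4 Discussion

Unsupervised aggregation does not require independent models. Under arbitrary dependence it requires more subjects than models, and noise levels that vary differently from the size of the risk. Condition (7) states how much of each is needed. The estimated noise levels should therefore be retained after variance stabilization, since they carry the information that identifies the signal.

The results have limits. Like Duan's theorem, they assume Gaussian noise and a rank-one signal. Theorem 3 is a worst-case statement over loadings, so it does not rule out gains from known sparsity, or from known signs within $I_0$. If $V=0$ and both groups are nonempty, our proof gives Theorem 2 only when $\beta$ is supplied. We have not studied finite-sample performance.

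## Supplement: Proofs

Limits and $o(1)$ terms are almost sure, and are in norm for vectors and matrices. We take the experiments for different $n$ to be independent. By the Borel–Cantelli lemmas, almost sure convergence to a constant then holds under every coupling. We freely use exponential concentration for Gaussian vectors, uniform vectors on spheres and uniform random projections.

### S.1 Proof of Theorem 1

Almost surely, all maximal minors of each $Y_B$ are nonzero. By the Cauchy–Binet formula, each term of $\Phi$ has the form $\log\sum_{|S|=|B|}c_S\exp(-\sum_{j\in S}z_j)$ with all $c_S>0$. Since $|B|<n$, the function $\Phi$ is strictly convex and coercive on $\sum_jz_j=0$.

**A deterministic bound.** Let $\pi_j(\theta)$ be the $j$th diagonal entry of the sum over $B$ of the projections onto the row spaces of $X_B\operatorname{diag}(e^{\theta_l/2})$. At $\theta=\log f-\log\hat f$, the vector $\pi(\theta)$ is constant. Let $Q_B$ be the projection at $\theta=0$, and put $w_{jl}=\sum_B(Q_B)_{jl}^2$, so that $\sum_lw_{jl}=\pi_j(0)$.

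Write $X_{Bl}$ for the columns of $X_B$ and $c_l=e^{\theta_l-\theta_j}$. The contribution of $B$ to $\pi_j(\theta)$ equals
$$\max_\eta\Big\{2\eta^\top X_{Bj}-\sum_lc_l(\eta^\top X_{Bl})^2\Big\}=\min\Big\{\sum_lz_l^2/c_l:\ X_Bz=X_{Bj}\Big\}.$$
Take $\eta=(X_BX_B^\top)^{-1}X_{Bj}$, and take for $z$ the $j$th column of $Q_B$. This gives
$$\sum_l(1-e^{\theta_l-\theta_j})w_{jl}\le\pi_j(\theta)-\pi_j(0)\le-\sum_l(1-e^{\theta_j-\theta_l})w_{jl}.$$
Apply the first inequality at a maximizer $j$ of $\theta$ and the second at a minimizer $j'$. Since $(1-e^{-s})+(1-e^{-t})\ge1-e^{-s-t}$ for $s,t\ge0$,
$$\big(1-e^{-(\theta_j-\theta_{j'})}\big)\sum_l\min(w_{jl},w_{j'l})\le\pi_{j'}(0)-\pi_j(0).\tag{8}$$

We claim that, uniformly in $j$, $\pi_j(0)\to\alpha_0+\alpha_1$ and at least $2n/3$ of the $w_{jl}$ exceed $c/n$, for some fixed $c>0$. The sum in (8) is then at least $c/3$, so $\theta_j-\theta_{j'}\to0$. As $\sum_l\theta_l=0$, this proves the first limit.

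For the count, it suffices to show that the square roots of one group's contributions to $(w_{jl})_l$ are within $o(1)$ in $\ell_2$ of a vector with $3n/4$ entries above a constant times $n^{-1/2}$.

**Group 0.** By (B2), the squared row norms of $X_0$ tend uniformly to $1$, and the squared column norms tend uniformly to $\alpha_0$. So this group contributes $\alpha_0+o(1)$ to $\pi_j(0)$ and $(1+o(1))\sum_iX_{ij}^2X_{il}^2$ to $w_{jl}$. Uniformly in $j$, with sums over $i\in I_0$,
$$\sum_{i,l}(X_{ij}X_{il}-W_{ij}W_{il})^2\le2\sum_ia_i^2\Big(x_j^2\sum_lX_{il}^2+W_{ij}^2\Big)\to0.$$
Given column $j$, the variables $n\sum_iW_{ij}^2W_{il}^2$ for $l\ne j$ are i.i.d., with mean $\alpha_0+o(1)$ and variance $o(1)$. A binomial tail bound gives the count.

**Group 1.** Rotate the rows so that the first is $y=\|a_1\|x+\text{noise}$ and the others are pure noise. Then $P_1=Q+ee^\top$, where $Q$ is a uniform projection of rank $d_1-1$ independent of $y$, and $e=(I-Q)y/\|(I-Q)y\|$. Concentration and (B2) give $\|e\|_\infty\to0$ and $\max_j|Q_{jj}-\alpha_1|\to0$. The off-diagonal part of column $j$ of $Q$ has a uniform direction and squared length $Q_{jj}(1-Q_{jj})$. This gives the count and proves the claim.

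The other two limits follow from $\|F\hat F^{-1}-I\|\to0$ and the convergence of the row norms. ∎

The same representation gives $\langle x,P_1x\rangle\to\alpha_1+(1-\alpha_1)\beta_1/(1+\beta_1)$. Together with $X_0x=a_0+W_0x$, this shows that
$$\operatorname{tr}P_k\to\alpha_k,\qquad\langle x,P_kx\rangle\to r_k(\beta),\qquad k=0,1.\tag{9}$$

### S.2 Three lemmas

Call $\gamma>0$ *regular* for $b$ if $\psi_b'(\gamma)>0$.

**Lemma S1.** *Each $\gamma_k$ is analytic, concave and nondecreasing, vanishes at $0$, and is at most $C(1+\|b\|)$. The regular points form an open half-line, which $\psi_b$ maps onto $(-\Delta(b),\infty)$. At $b=\beta$, if $\Lambda>1$ then $\Delta>0$ and $\gamma^*$ is regular. If $\Lambda\le1$ then $\gamma^*=0$ and every $\gamma>0$ is regular.*

*Proof.* The claims about $\gamma_0$ are clear, and $\gamma_0'(0)=b_0^2/\alpha_0$. For $k=f,1$, put $M_j(\tau)=\mathbb E(\xi_k^{-1}+\tau)^{-j}$. The inverse function of $\tau_k$ is $1/M_1-1$. Its first derivative is $M_2/M_1^2\ge1$, and its second is $2(M_2^2-M_1M_3)/M_1^3\le0$. By Jensen's inequality it is at most $\tau+\mathbb E\xi_k^{-1}-1$. This proves the claims about $\gamma_k$ and gives $\gamma_k'(0)=1-1/\mathbb E\xi_k^2$.

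Hence $\psi_b$ is convex and analytic, vanishes at $0$ and tends to infinity. In particular it is constant on no interval. Direct calculation gives $\psi_\beta'(0)=(1-\Lambda)/(1+V)$, and the remaining claims follow. ∎

Let $\mathcal E=x^\perp$. For $k=0,1$ we may write $X_k=X_k'O_k^\top$, where $X_k'$ has the law of $X_k$, the matrix $O_k$ is Haar among orthogonal matrices fixing $x$, and all of these are independent. We use the following terms.

- A bounded sequence of vectors in $\mathcal E$, or of operators on $\mathcal E$, *belongs to $k$* if it has the form $O_ke'$ or $O_kT'O_k^\top$, with $e'$ or $T'$ a function of $X_k'$. It *belongs to $f$* if it is deterministic.
- A *word starting with $k_1$* is a vector $T_1\cdots T_{L-1}e$, with $L\ge1$. Here $T_i$ belongs to $k_i$, $\operatorname{tr}T_i\to0$, $e$ belongs to $k_L$, and consecutive labels differ.
- $\mathcal W_k$ is the set of sequences that can be approximated arbitrarily well, in $\limsup_n\|\cdot\|$, by finite sums of words starting with $k$. The set $\mathcal W_{-k}$ is defined likewise from words that do not start with $k$.

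The next lemma is a form of asymptotic conditional freeness (compare Cébron et al., 2022). We prove it by the conditioning method of Rangan et al. (2019).

**Lemma S2.** *If $w\in\mathcal W_k$ and $\zeta\in\mathcal W_{-k}$, then $\langle w,\zeta\rangle\to0$. In particular, if $e$ and $M$ belong to $k$, then*
$$\langle e,\zeta\rangle\to0,\qquad\langle\zeta,M\zeta\rangle-(\operatorname{tr}M)\|\zeta\|^2\to0.\tag{10}$$

*Proof.* By approximation and transposition, it suffices to show $\langle e,w_L\rangle\to0$ in the following situation. The vector $w_0$ belongs to $k_0$, and $w_i=T_iw_{i-1}$, where $T_i$ belongs to $k_i$ and $\operatorname{tr}T_i\to0$. The vector $e$ belongs to $k_{L+1}$, and consecutive labels differ.

Condition on the $X_k'$ and apply one more common Haar rotation. Each source, including $f$, then has its own independent Haar matrix. By linearity we may assume that $\|w_0\|\ge1$ and that all singular values of the $T_i$ are at least one. Indeed, we can add and subtract a large multiple of a unit vector, or of a balanced diagonal sign matrix. Then $\|w_i\|\ge1$ for all $i$.

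Reveal $w_0$, and then, for $i=1,2,\dots$, reveal $z_i=O_{k_i}^\top w_{i-1}$ and $w_i=O_{k_i}T_i'z_i$. Suppose that $w_0,\dots,w_{i-1}$ are asymptotically orthogonal. Before step $i$, the matrix $O_{k_i}$ is known on a subspace and is Haar on its complement. Because $k_{i-1}\ne k_i$, the image of this subspace is spanned by some of $w_0,\dots,w_{i-2}$.

So, up to $o(1)$, the vector $z_i$ has a uniform direction in a subspace of bounded codimension. By concentration and $\operatorname{tr}T_i'\to0$, the vector $T_i'z_i$ is asymptotically orthogonal to $z_i$ and to the known subspace. Therefore $w_i$ also has, up to $o(1)$, a uniform direction in a subspace of bounded codimension. It is thus asymptotically orthogonal to $w_0,\dots,w_{i-1}$, which completes the induction.

The same description of $z_{L+1}$ gives $\langle e,w_L\rangle=\langle e',z_{L+1}\rangle\to0$. For the second part of (10), note that $(M-\operatorname{tr}M)\zeta\in\mathcal W_k$. ∎

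For a symmetric $N\times N$ matrix $A$, let
$$Z(A)=\int e^{-\frac N2(\theta^\top A\theta-1)}\,d\theta,$$
where $d\theta$ is the uniform probability measure on the unit sphere. Let $\mathsf B_A$ be the probability measure with density proportional to the integrand. Let $\ell=\ell(A)>-\lambda_{\min}(A)$ solve $\operatorname{tr}(A+\ell)^{-1}=1$, and let $g\sim N(0,(A+\ell)^{-1}/N)$. The following is a version of the rank-one spherical integral estimate of Guionnet and Maïda (2005).

**Lemma S3.** *The following hold, with $o(N)$ uniform in $A$.*

*(i) If $A\succ0$, then $Z(A)\le(\det A)^{-1/2}$.*

*(ii) $Z(A)\ge e^{N\ell/2-o(N)}\det(A+\ell)^{-1/2}$.*

*(iii) For each $\epsilon>0$ there is $c>0$ such that, for all measurable $E$,*
$$\mathsf B_A(E)\le e^{o(N)}\big\{\mathbb P(g/\|g\|\in E,\ \|g\|^2\le1+\epsilon)+e^{-cN}\big\}.$$

*Proof.* If $M\succ0$ and $g\sim N(0,M^{-1}/N)$, then $g/\|g\|$ has density $(\det M)^{1/2}(\theta^\top M\theta)^{-N/2}$. With $\chi(y)=y-1-\log y\ge0$, it follows that
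$$\int_Ee^{-\frac N2(\theta^\top M\theta-1)}d\theta=(\det M)^{-1/2}\,\mathbb E\Big[1_E(g/\|g\|)\,e^{-\frac N2\chi(g^\top Mg/\|g\|^2)}\Big].\tag{11}$$
This gives (i). Now take $M=A+\ell$. Then $Ng^\top Mg$ is chi-squared with $N$ degrees of freedom, and $\|g\|^2=\sum_ic_iG_i^2$ with i.i.d. standard normal $G_i$, $c_i>0$ and $\sum_ic_i=1$.

Fix $\eta>0$. By Chebyshev's inequality, the terms with $c_i\le\eta^2/16$ sum to within $\eta/2$ of their mean with probability at least $1/2$. There are at most $16/\eta^2$ other terms, and all of them satisfy $|G_i^2-1|\le\eta/2$ with probability bounded below. Hence $\mathbb P(|\|g\|^2-1|\le\eta)\ge c(\eta)>0$. Since $\eta$ is arbitrary, the expectation in (11) for the whole sphere is $e^{-o(N)}$. This proves (ii).

If $\|g\|^2>1+\epsilon$, then either $g^\top Mg>1+\epsilon/2$, which is exponentially unlikely, or the value of $\chi$ in (11) is bounded away from zero. This proves (iii). ∎

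### S.3 Analysis of the matrix $H(b)$

Put $A_f=\Xi^{-1}-I$ and $A_k=b_k(I-P_k/r_k)$ for $k=0,1$. Fix a regular $\gamma$, and set $m=1/(1+\gamma)$, $s=\psi_b(\gamma)$ and $N_k=m(A_k+1+\tau_k)$. From now on, sums over $k$ include $f$. The definition of $\psi_b$ gives
$$m(H(b)+s)-I=\sum_k(N_k-I).\tag{12}$$
Let $D$ and $D_k$ be the compressions of $m(H(b)+s)$ and $N_k$ to $\mathcal E$. The shifts $1+\tau_k$ play the role of the subordination functions in Belinschi et al. (2017).

**Proposition S4.** *Assume (B1)–(B3).*

*(i) $\liminf\lambda_{\min}(D)>0$ and $\operatorname{tr}D^{-1}\to1$.*

*(ii) Let $y$ be the vector in $x+\mathcal E$ for which $(H(b)+s)y$ is parallel to $x$. Then $N_ky=S_kx+\zeta_k+o(1)$, where $S_k$ is a scalar, $\zeta_k\in\mathcal W_{-k}$, and $S_f\to\tau_f/\gamma$.*

*(iii) If $b=\beta$, then $S_k\to\tau_k/\gamma$ for all $k$, and $m(H(\beta)+s)y=(s/\gamma)x+o(1)$.*

*Proof.* **Step 1: the individual sources.** We show that the spectrum of each $D_k$ stays in a compact subset of $(0,\infty)$ and that $\operatorname{tr}D_k^{-1}\to1$. For $k=f,1$, the matrix $I+A_k$ is uniformly positive definite, and its limiting spectral law is that of $\xi_k^{-1}$. The claim then follows from (3).

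For $k=0$ we may assume $b_0>0$, since otherwise $N_0=I$. Put $\rho=mb_0/r_0$ and $z=1/\rho+\alpha_0/(1-\rho)$. Direct calculation gives
$$N_0=\rho(z-P_0),\qquad\frac\rho{1-\rho}=\frac{b_0}{\alpha_0+r_0\gamma},\qquad\gamma_0'=\frac{\alpha_0\rho^2}{(1-\rho)^2}.$$
Regularity implies $\gamma_0'<1$, that is, $\rho<1/(1+\sqrt{\alpha_0})$. The restriction $W_\perp$ of $X_0$ to $\mathcal E$ is pure noise. The Marchenko–Pastur law and the convergence of the largest eigenvalue give $\|W_\perp\|^2\to(1+\sqrt{\alpha_0})^2<z$ and
$$\operatorname{tr}(z-W_\perp^\top W_\perp)^{-1}\to\rho,\qquad z\operatorname{tr}(z-W_\perp W_\perp^\top)^{-1}\to\frac1{1-\rho}.\tag{13}$$
This proves the claim for $k=0$.

Let $\nu_k$ be the limiting spectral law of $A_k$. We have shown that $\int(\omega+1+\tau_k)^{-1}d\nu_k(\omega)=1/(1+\gamma)$ for all regular $\gamma$. Differentiating in $\gamma$ gives $\operatorname{tr}D_k^{-2}\to1/\tau_k'$. So $T_k=D_k^{-1}-I$ satisfies
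$$\operatorname{tr}T_k\to0,\qquad\operatorname{tr}T_k^2\to\frac{\gamma_k'}{1-\gamma_k'}.\tag{14}$$

**Step 2: the limiting spectrum.** Bounded symmetric matrices with convergent spectral laws, conjugated by independent Haar orthogonal matrices, are almost surely asymptotically free (Collins and Śniady, 2006). The spectral law of $H(b)$ therefore converges to a law $\nu$, and additivity of the $R$-transform gives
$$\int\frac{d\nu(\omega)}{\omega+\psi_b(\gamma)}=\frac1{1+\gamma}\tag{15}$$
for large $\gamma$.

As a function of $s=\psi_b(\gamma)$, the right side is real analytic on $(-\Delta,\infty)$. By Stieltjes inversion, the left side has no real analytic continuation through $s=-\min\operatorname{supp}\nu$. Hence $\operatorname{supp}\nu\subset[\Delta,\infty)$, and (15) holds for every regular $\gamma$. The limiting spectral law $\nu_D$ of $D$ is thus supported in $(0,\infty)$, with $\int\omega^{-1}d\nu_D=1$.

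Define
$$K=\int\log\frac{\omega+\psi_b}{1+\gamma}\,d\nu,\qquad K_k=\int\log\frac{\omega+1+\tau_k}{1+\gamma}\,d\nu_k.$$
Their derivatives in $\gamma$ are $(\psi_b'-1)/(1+\gamma)$ and $-\gamma_k'/(1+\gamma)$, and all of them vanish as $\gamma\to\infty$. So $K=\sum_kK_k$.

**Step 3: the smallest eigenvalue.** We use spherical integrals to exclude outliers, in the spirit of Guionnet and Maïda (2020). Let $N=n-1$. By (12), the expectation of $Z(D)$ over the $O_k$ is $\prod_kZ(D_k)$. Lemma S3(i) and Markov's inequality give
$$\limsup\tfrac2N\log Z(D)\le-K.$$

Suppose that $\lambda_{\min}(D)\le-\delta<0$ along a subsequence. Then $\ell(D)>\delta$. Let $D_+$ be the positive part of $D$. For large $n$ we have $\operatorname{tr}(D_++\delta)^{-1}<1$, so $\ell-\operatorname{tr}\log(D_++\ell)$ increases for $\ell\ge\delta$. Along the subsequence, Lemma S3(ii) gives
$$\liminf\tfrac2N\log Z(D)\ge\delta-\int\log(\omega+\delta)\,d\nu_D>-K,$$
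because $\int\log(1+\delta/\omega)\,d\nu_D<\delta$. This is a contradiction, so $\liminf\lambda_{\min}(D)\ge0$. Applying this at a slightly smaller regular $\gamma$ makes the inequality strict, and (i) follows.

**Step 4: expansion of $y$.** Let $e_k$ be the component of $N_kx$ in $\mathcal E$. By (12), $y-x=-D^{-1}\sum_ke_k$. Define
$$\delta_k^1=-D_k^{-1}e_k,\qquad\delta_k^{L+1}=T_k\sum_{l\ne k}\delta_l^L.$$
Each $\delta_k^L$ is a sum of words starting with $k$. By Lemma S2 and (14), the numbers $\epsilon_k^L=\limsup_n\|\delta_k^L\|^2$ satisfy
$$\epsilon_k^{L+1}\le\frac{\gamma_k'}{1-\gamma_k'}\sum_{l\ne k}\epsilon_l^L.$$
Regularity says that $\kappa=\sum_l\gamma_l'<1$. Since $(\kappa-\gamma_k')/(1-\gamma_k')\le\kappa$, induction gives $\epsilon_k^L\le C\gamma_k'\kappa^{L-2}$ for $L\ge2$.

Put $\eta_k^L=\sum_{j\le L}\delta_k^j$, $\eta^L=\sum_k\eta_k^L$ and $\zeta_k^L=\eta^L-\eta_k^L$. Summing the recursion gives $\eta_k^L+\delta_k^{L+1}=T_k\zeta_k^L-D_k^{-1}e_k$, or equivalently
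$$D_k\eta^L+e_k=\zeta_k^L-D_k\delta_k^{L+1}.$$
Sum over $k$ and use (12) to obtain $D\eta^L+\sum_ke_k=-\sum_kD_k\delta_k^{L+1}$. By (i), $\eta^L$ approximates $y-x$ as $L\to\infty$. Hence $\zeta_k^L$ approximates $\zeta_k:=D_k(y-x)+e_k$, which is the component of $N_ky$ in $\mathcal E$. So $\zeta_k\in\mathcal W_{-k}$.

The component of $N_ky$ along $x$ is $S_k+\langle D_k^{-1}e_k,\zeta_k\rangle$, where $S_k=\langle x,N_kx\rangle-\langle e_k,D_k^{-1}e_k\rangle$ is a Schur complement. The second term tends to zero by (10).

**Step 5: the Schur complements.** Take $k=f$, or take $k=1$ with $b=\beta$. By (B3) and (9), for continuous $\varphi$,
$$\langle x,\varphi((I+A_k)^{-1})x\rangle\to\mathbb E[\xi_k\varphi(\xi_k)].\tag{16}$$
Therefore
$$\frac1{S_k}=\langle x,N_k^{-1}x\rangle\to\frac1m\mathbb E\frac{\xi_k^2}{1+\tau_k\xi_k}=\frac{1-m}{m\tau_k}=\frac\gamma{\tau_k}.$$
For $k=0$, the vector $X_0x$ is independent of $W_\perp$. By (9), (13) and rotation invariance,
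$$S_0=\rho z\big\{1-\langle X_0x,(z-W_\perp W_\perp^\top)^{-1}X_0x\rangle\big\}\to1-\frac{\beta_0\rho}{1-\rho}.$$
At $b=\beta$ this equals $\tau_0/\gamma$. Finally, (12) gives $m\langle x,(H(\beta)+s)y\rangle\to1-\sum_k\gamma_k/\gamma=s/\gamma$. ∎

Write $H=H(\beta)$. For $s>0$, let $m(s)=1/(1+\gamma)$, where $\psi_\beta(\gamma)=s$. By (i) and (iii), both the compression of $H+s$ and its Schur complement are eventually positive. As this holds for every $s>0$,
$$\liminf\lambda_{\min}(H)\ge0,\qquad\operatorname{tr}(H+s)^{-1}\to m(s),\qquad\langle x,(H+s)^{-1}x\rangle\to\frac{1-m(s)}s.\tag{17}$$
These statements hold for every $\Lambda$, and $m(s)\uparrow1-q$ as $s\downarrow0$. Omitting group 0 gives the same statements for $H_-$, with limits $m_-(s)$ and $\phi(s)$.

### S.4 Proof of Theorem 2

**The bottom eigenvector of $H$.** Apply Proposition S4 at $\gamma=\gamma^*$, where $s=0$. Then $Hy\to0$. By (i) and interlacing, the second smallest eigenvalue of $H$ stays above a positive constant. So $\lambda_{\min}(H)\to0$, and the bottom unit eigenvector is $x^\circ=y/\|y\|+o(1)$. The gap also gives
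$$s\langle x,(H+s)^{-1}x\rangle=\langle x,x^\circ\rangle^2+O(s)+o(1).$$
By (17), $\langle x,x^\circ\rangle^2\to q$. Thus $\sqrt q\,x^\circ=qy+o(1)$.

For $k=f,1$, multiply (ii) by $\gamma^*$ to obtain
$$\sqrt q\,x^\circ=(A_k+1+\tau_k)^{-1}(\tau_kx+\zeta_k^*)+o(1),\qquad\zeta_k^*=\gamma^*\zeta_k\in\mathcal W_{-k}.\tag{18}$$
Take squared norms and use (10) and (16). This gives
$$q=\mathbb E\frac{\xi_k^2(\tau_k^2\xi_k+\|\zeta_k^*\|^2)}{(1+\tau_k\xi_k)^2}+o(1),$$
where the expectation is over $\xi_k$ only. By (3), $q=\mathbb E[\tau_k\xi_k^2/(1+\tau_k\xi_k)]$. Comparing the two expressions shows that $\|\zeta_k^*\|^2\to\tau_k$.

The same calculation with the weight $\Xi^{-1}$ gives $\langle x,\Xi^{-1}x\rangle\to1$ and
$$\lim\sqrt q\,\langle x,\Xi^{-1}x^\circ\rangle=\lim q\,\langle x^\circ,\Xi^{-1}x^\circ\rangle=\mathbb E\frac{\tau_f\xi}{1+\tau_f\xi}=q_v.\tag{19}$$
If $p=1$, then $F^2$ is proportional to $\Xi^{-1}$, so $\cos^2(Fx^\circ,v)\to q_v$.

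**Part (a).** By Theorem 1 and the spectral gap, it remains to prove $\hat\beta\to\beta$. If $p=0$ and $I_1=\emptyset$, then $\lambda_{\min}(H)\to0$ says that $\|P_0\|\to(1+\beta_0)(1+\alpha_0/\beta_0)$. Since $\beta_0>\sqrt{\alpha_0}$, the larger root is consistent.

Now let $V>0$. Fix any $b$ and any regular $\gamma$, and put $h=(\Xi^{-1}+\tau_f)y$ and $h'=(\Xi-I)h$. By Proposition S4(ii), $h=cx+\zeta+o(1)$, where $c=\tau_f/(m\gamma)>0$ and $\zeta\in\mathcal W_{-f}$. We have $\operatorname{tr}(\Xi-I)=0$ and $\langle x,(\Xi-I)x\rangle\to V$. With (10), this gives $h'=cVx+\zeta'+o(1)$ for some $\zeta'\in\mathcal W_f$. Lemma S2 and (9) now yield
$$\langle h',h\rangle\to c^2V,\qquad\langle h',(P_k-\alpha_k)h'\rangle\to c^2V^2\big(r_k(\beta)-\alpha_k\big),\quad k=0,1.\tag{20}$$

Almost surely, Proposition S4(i) and (20) hold for all rational regular pairs $(b,\gamma)$. The regular pairs form a relatively open set, and $H(b)$ is locally Lipschitz in $b$, uniformly in $n$. So, on the same event, the compression of $H(b)$ has $\liminf\lambda_{\min}\ge\Delta(b)$ for every $b$. Consequently $y$ is equicontinuous in $(b,\gamma)$ near each regular pair for large $n$, and (20) extends to all regular pairs.

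At grid points approaching $\beta$, the criterion in Step 1 of Algorithm 2 tends to $\Delta(\beta)/(1+\|\beta\|)^2>0$. At every $b$ it is at most $C/(1+\|b\|)$. Hence $\tilde b$ is bounded. Consider any subsequence along which $\tilde b\to b$ and $-\lambda_{\min}(\hat H(\tilde b))\to s$. The estimated functions $\psi$ and $\Delta$ converge locally uniformly, so $s+\Delta(b)>0$. Thus $s=\psi_b(\gamma)$ for a regular $\gamma$, and $\tilde\gamma\to\gamma$.

By Theorem 1, $(H(b)+s)\tilde x\to0$. Projecting onto $\mathcal E$ and using (i) gives $\tilde x=\pm y/\|y\|+o(1)$. The ratio in Step 2 does not depend on the scale of $\tilde x$, so (20) gives $\hat r_k\to r_k(\beta)$. Every subsequence has a further subsequence of this kind. Therefore $\hat\beta\to\beta$ and $\hat x=x^\circ+o(1)$.

**Part (b).** Let $\hat c$ be the scalar factor in the definition of $\hat u_i$, and put $z=\hat c\,X_1F\hat F^{-1}\hat x$. Since $X_1(I+A_1)=(\alpha_1/r_1)X_1$, equation (18) gives
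$$z=X_1(x+\zeta_1^*/\tau_1)+o(1).$$
By (10), $\langle a_1,z\rangle\to\beta_1$ and $\|z\|^2\to\beta_1+\alpha_1(1+1/\tau_1)$.

Multiplying $X_1$ on the left by an orthogonal matrix that fixes $a_1$ preserves its law. It also leaves $\hat F$, $\hat c$ and $\hat x$ unchanged, because they depend on $X_1$ only through its row space. Hence
$$z=(1+o(1))a_1+\big\{\alpha_1(1+1/\tau_1)+o(1)\big\}^{1/2}\omega,$$
where the $o(1)$ terms are scalars and $\omega$ is exactly uniform on the unit sphere of $a_1^\perp$.

Let $l_i$ be the row of $\Sigma_1^{1/2}$ for model $i$, scaled to unit length, and put $\vartheta_i=\langle l_i,a_1\rangle$. Then $\bar u_i=\vartheta_i/(1+\vartheta_i^2)^{1/2}$, and uniformly in $i$,
$$\hat u_i=\frac{\langle l_i,z\rangle}{\|l_i^\top X_1F\hat F^{-1}\|}=\frac{\langle l_i,z\rangle}{(1+\vartheta_i^2)^{1/2}+o(1)}.$$
We have $\max_i|\langle l_i,\omega\rangle|\to0$, and $\sqrt{d_1}\langle l_i,\omega\rangle\Rightarrow N(0,1)$ whenever $\vartheta_i\to0$. Both claims follow.

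**Part (c).** We use Theorem 1 of Berthier et al. (2020), rescaled to variance $1/n$. It concerns the iteration
$$\mathsf w^t=W_0E_t(\mathsf z^t)-\mathsf b_tG_{t-1}(\mathsf w^{t-1}),\qquad\mathsf z^{t+1}=W_0^\top G_t(\mathsf w^t)-\mathsf c_tE_t(\mathsf z^t).$$
The maps $E_t,G_t$ are deterministic and uniformly Lipschitz. The start is deterministic, has a convergent normalized norm and carries no memory term. The coefficients $\mathsf b_t,\mathsf c_t$ are the expected divergences of $E_t,G_t$ divided by $n$.

The theorem says that uniformly pseudo-Lipschitz functions of finitely many iterates differ by $o_P(1)$ from their expectations at centered Gaussian vectors with independent coordinates. The covariances are
$$\mathbb E\,\mathsf w_i^t\mathsf w_i^{t'}=\lim\tfrac1n\mathbb E\langle E_t,E_{t'}\rangle,\qquad\mathbb E\,\mathsf z_j^{t+1}\mathsf z_j^{t'+1}=\lim\tfrac1n\mathbb E\langle G_t,G_{t'}\rangle.$$
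It requires that these limits exist for all such Gaussian inputs, and that the variances are positive.

To handle the spectral start, we add an artificial first phase, following Mondelli and Venkataramanan (2021). Run Algorithm 3 with $X_0$, $H_-$ and the constants $\mathsf c_t=\alpha_0\mathbb Eg_t'(\mu_tU+\sigma_tG)$, and call its iterates $u^t,v^t,w^t$. Start it at time $-T$ from a deterministic $v^{-T}$ with $\|v^{-T}\|^2=n$ and $\langle v^{-T},x\rangle=\sqrt{nq}$, and from $w^{-T}=X_0v^{-T}$. For $t<0$ use
$$g_t(w)=\eta w,\qquad\eta=\frac{\beta_0}{\alpha_0+\beta_0q},\qquad s_t=s^*=\gamma_0(\gamma^*)=\beta_0\eta q=\beta_0-\alpha_0\eta.$$

Since $\psi_\beta(\gamma^*)=0$, we have $m_-(s^*)=1-q$ and $\phi(s^*)=q/s^*$. Substituting $(\mu_t,\sigma_t)=(\lambda\sqrt q,1)$ in (6) gives $\bar\mu_t=s^*/\sqrt q$ and $\bar\sigma_t^2=s^*/q$, and then $(\mu_{t+1},\sigma_{t+1})=(\lambda\sqrt q,1)$. So (6) is stationary up to time $0$.

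Condition on $H_-$, which is independent of $W_0$. Apply the quoted theorem with $E_{-T}\equiv v^{-T}$ and
$$E_{t+1}(\mathsf z)=(H_-+s_t)^{-1}(\sqrt n\,\bar\mu_tx+\mathsf z),\qquad G_t(\mathsf w)=g_t(\sqrt n\,\mu_ta_0/\lambda+\mathsf w).$$
The required limits exist by (B4) and by (17) for $H_-$, which implies weak convergence of both spectral measures of $H_-$. The variances of $\mathsf w^t$ and $\mathsf z^{t+1}$ are $\sigma_t^2$ and $\bar\sigma_t^2$, which are positive by induction. Moreover $\langle x,E_t\rangle/\sqrt n\to\mu_t/\lambda$ and $\langle a_0,G_t\rangle/\sqrt n\to\bar\mu_t$ in probability.

Substituting $X_0=a_0x^\top+W_0$, induction shows that $v^t$ and $u^t$ differ from $E_t(\mathsf z^t)$ and $G_t(\mathsf w^t)$ by $o_P(\sqrt n)$. So the artificial iterates have the cosines in (c), and the empirical law of $w^t$ tends to the law of $\mu_tU+\sigma_tG$. On $\{\|W_0\|\le C\}$, the iterates divided by $\sqrt n$ are Lipschitz in $W_0$. Gaussian concentration therefore makes these limits almost sure.

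For $t<0$ let $\delta_t=\lim\|v^{t+1}-v^t\|^2/n$, so that $\delta_{-T}\le4$. The covariance formulas give $\|w^{t+1}-w^t\|^2/n\to\alpha_0\delta_t$ and, for $t\le-2$,
$$\delta_{t+1}=-m_-'(s^*)\alpha_0\eta^2\delta_t.$$
Since $1=\sigma_{t+1}^2\ge-m_-'(s^*)\bar\sigma_t^2=-m_-'(s^*)\eta^2(\alpha_0+\beta_0q)$, this factor is less than one. Hence $\delta_{-1}\to0$ as $T\to\infty$.

The last step of the first phase thus gives
$$w^0\approx\frac{X_0v^0}{1+(1-q)\eta},\qquad\Big(H_-+\beta_0-\frac{\eta}{1+(1-q)\eta}P_0\Big)v^0\approx0,$$
with errors eventually at most $\epsilon_T\sqrt n$, where $\epsilon_T\to0$. The factor in the first relation is the one in Algorithm 3, and the matrix in the second is $H$. By the spectral gap, $v^0\approx\sqrt n\,x^\circ$. So the artificial and actual iterates agree at time $0$ in the limit $n\to\infty$ followed by $T\to\infty$.

This agreement passes from time $t$ to time $t+1$. Agreement at time $t$ implies that the empirical law of the actual $w^t$ tends to that of $\mu_tU+\sigma_tG$. This law has a density, so the empirical $\mathsf c_t$ converges to its deterministic value. The remaining operations are Lipschitz, and their matrices converge by Theorem 1 and part (a). ∎

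### S.5 Proof of Theorem 3

We construct a prior under which the posterior of $x$ is exactly $\mathsf B_H$. Draw the following three parts independently.

**The risks.** Let $x\sim\mathsf B_{\Xi^{-1}}$ and $v=Fx$. Here $\ell(\Xi^{-1})=0$. For a normalized $N(0,\Xi/n)$ vector, each fixed deviation from the conditions on $x$ in (B2) and (B3) is exponentially unlikely. By Lemma S3(iii), these conditions hold almost surely.

**Group 0.** Let $\Sigma_0=I$ and $u_0\sim N(0,\beta_0I/(\alpha_0n))$. Then $a_0=u_0$ satisfies (B1) and (B2) almost surely. Given $x$, the rows of $X_0$ are independent $N(0,\{I+(\beta_0/\alpha_0)xx^\top\}/n)$. As a function of $x$, their density is proportional to $\exp\{\frac n2(\beta_0/r_0)x^\top P_0x\}$.

**Group 1.** We adapt a prior of Kiefer and Schwartz (1965). Put $\kappa=\beta_1/r_1$, and for $\eta\in\mathbb R^{d_1}$ put $\vartheta=\|\eta\|^2/(1+\|\eta\|^2)$. Draw $\eta$ with density proportional to $(1+\|\eta\|^2)^{-n/2}e^{n\kappa\vartheta/2}$, which is integrable because $d_1<n$. Set
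$$\Sigma_1=(I+\eta\eta^\top)^{-1},\qquad u_1=\sqrt\kappa\,\Sigma_1\eta.$$
The density of $\vartheta$ is proportional to $\vartheta^{d_1/2-1}(1-\vartheta)^{(n-d_1)/2-1}e^{n\kappa\vartheta/2}$. The function $\alpha_1\log\vartheta+(1-\alpha_1)\log(1-\vartheta)+\kappa\vartheta$ is strictly concave, and its maximum is at $r_1$. By Laplace's method $\vartheta\to r_1$, so $\|a_1\|^2=\kappa\vartheta\to\beta_1$.

Write $M=Y_1F^{-1}$. The prior density of $\eta$ times the likelihood of $M$ is proportional to
$$\exp\Big\{-\frac n2\big(\|M\|_{\mathrm F}^2+\|M^\top\eta\|^2-2\sqrt\kappa\,\eta^\top Mx\big)\Big\}.$$
Its integral over $\eta$ is a function of $M$ times $\exp\{\frac n2\kappa\,x^\top P_1x\}$.

**The posterior.** Multiplying the three factors shows that $x$ given $Y$ has law $\mathsf B_H$. Under this prior, $H$ is a function of $Y$, $f$ and $\beta$. The parameters satisfy (B1)–(B3) almost surely, so (17) holds.

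Let $\Pi$ be any projection of rank at most two that depends on $Y$ and on independent randomness. We claim that
$$\limsup\|\Pi x\|^2\le q.\tag{21}$$
Fix $\delta\in(0,1-q)$. Choose $s,\epsilon>0$ so small that $(1+\epsilon)(1-q-\delta)<m(s)-\delta/2$. Since $m(s)<1$, equation (17) gives $\ell(H)<s$ for large $n$. The covariance of the vector $g$ in Lemma S3 then dominates that of $g_s\sim N(0,(H+s)^{-1}/n)$. Given the data, Anderson's inequality yields
$$\mathbb P\big(\|\Pi g\|^2>(q+\delta)\|g\|^2,\ \|g\|^2\le1+\epsilon\big)\le\mathbb P\big(\|(I-\Pi)g_s\|^2\le m(s)-\delta/2\big).$$
The right side is exponentially small, since $\|(I-\Pi)g_s\|^2$ has mean $m(s)+o(1)$ and the covariance of $g_s$ has norm $O(1/n)$. By Lemma S3(iii), the posterior probability of $\|\Pi x\|^2>q+\delta$ is exponentially small. The Borel–Cantelli lemma gives (21).

If $\Lambda\le1$, then $q=0$. By (21), $\langle w,x\rangle\to0$ for every bounded estimator $w$, which proves both bounds.

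If $\Lambda>1$, let $\Pi$ project onto the span of $w$ and $x^\circ$. Since $\langle x^\circ,x\rangle^2\to q$, inequality (21) forces
$$\langle w,x\rangle=\langle w,x^\circ\rangle\langle x^\circ,x\rangle+o(1).$$
The choice $w=F^{-1}\check v/\|F^{-1}\check v\|$ gives the first bound. The choice $w=F\check v/\|\check v\|$ gives $\cos^2(\check v,v)\le q\|Fx^\circ\|^2/\|Fx\|^2+o(1)$. When $p=1$, the right side tends to $q_v$ by (19). By Fubini's theorem, almost every parameter sequence drawn from the prior has the required properties. ∎

### S.6 Proof of Corollary 4

Take $I_0=\emptyset$. For $\alpha<1$, the inequality $\Lambda>1$ rearranges to (7) and forces $V>0$. Theorems 2 and 3 then apply.

For $\alpha\ge1$, choose $\alpha'<1$ so close to one that (7) fails at $\alpha'$. Use the prior of Section S.5 for $\lfloor\alpha'n\rfloor$ models, and let the remaining models be independent pure noise. Neither $\beta$ nor the posterior changes.

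To make the loadings positive, first replace $(u,v)$ by $(-u,-v)$ if the first loading is negative. This changes neither the data nor the squared cosines. Then add $C_n$ times the first row of $Y$ to every other row. Choose the constant $C_n$ so large that all loadings are positive with prior probability at least $1-n^{-2}$. This known invertible transformation preserves $v$, $\|a\|$ and the information in the data. ∎
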